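# Knots and the multiplicity of global minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax theorem of Ricceri yields points having two farthest points in a compact set. We prove that knotting forces more. For example, if $K$ is a tame knot in the round sphere $\mathbb S^3$, other than the unknot and the trefoil, then some point of $\mathbb S^3$ has at least four farthest points in $K$. The number forced by a knot type in $\mathbb S^3$ is exactly two for the unknot, three for the trefoil and four in all other cases. The lower bounds three and four persist under small semicontinuous weights. Moreover, every non-trivial tame knot in a three-dimensional normed space admits a point with three nearest points. For each even $N\ge4$, a suitable type of knotted $(N-2)$-sphere forces $N$ nearest points in every $N$-dimensional normed space. We also give an application to Kirchhoff-type Neumann systems whose potential vanishes on a knot.

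&nbsp;

Throughout the paper, $N\ge 3$ and $(Z,d)$ is one of the following metric spaces: the Euclidean unit sphere $\mathbb S^N\subset\mathbb R^{N+1}$ with its geodesic distance, or $\mathbb R^N$ with the distance of an arbitrary norm. In the second case, for topological purposes, $Z$ is regarded as $\mathbb S^N$ minus a point. Open balls are denoted by $B(y,r)$.

A set $K\subset Z$ is called a *knot* if $K=j(\mathbb S^{N-2}\times\{0\})$ for some topological embedding $j:\mathbb S^{N-2}\times\mathbb R^2\to Z$. The range of such a $j$ is called a *tube*. For $N=3$, these are the tame knots. Two knots have the same *type* if a homeomorphism of $\mathbb S^N$ carries one onto the other; in particular, the two trefoils are not distinguished. A number $\rho>0$ is *admissible* if the set $\{z\in Z:d(z,K)<\rho\}$ lies in a tube. All small $\rho$ are admissible.

Fix a knot $K$ and a tube $U$. Put $\Omega=\mathbb S^N\setminus K$, let $\pi:\tilde\Omega\to\Omega$ be the universal covering and let $G$ be its group of deck transformations. We write $V$ for the set of connected components of $\pi^{-1}(U\setminus K)$. The group $G$ acts transitively on $V$.

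The choice of $U$ is immaterial. Indeed, a tube $U'\subseteq U$ contains $j(\mathbb S^{N-2}\times D)$ for a small disc $D$ about $0$. Hence $\pi_1(U'\setminus K)\to\pi_1(U\setminus K)$ is onto, and each element of $V$ contains exactly one component of $\pi^{-1}(U'\setminus K)$. Also, any two tubes contain a third one.

A *labelling* over $Z\setminus K$ is a map $\ell:\pi^{-1}(Z\setminus K)\to V$, not required to be continuous, such that

- $\ell(g\tilde y)=g\ell(\tilde y)$ for all $g\in G$ and all $\tilde y$;
- $\tilde y\in\ell(\tilde y)$ whenever $\pi(\tilde y)$ is close enough to $K$.

We say that $\ell$ has *order at most* $m$ if each point has a neighbourhood on which $\ell$ takes at most $m$ values. Finally, $\kappa(K,Z)$ is the infimum of the integers $m$ for which such a labelling exists.

In [20], Ricceri refined his minimax theorem [19] and deduced the following extension of a result of Klee [12].

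**THEOREM A** ([20], Corollary 1). *Let $X$ be a compact set with more than one point in a normed space, and let $S$ be a convex set whose closure contains $X$. If $\gamma:X\to\mathbb R$ is bounded and upper semicontinuous and $\lambda>4\sup_X|\gamma|/\operatorname{diam}(X)$, then, for some $y^*\in S$, the function $\gamma+\lambda\|\cdot-y^*\|$ attains its maximum on $X$ at two or more points.*

The number two cannot be raised, even for a circle (Remark 4). Our aim is to show that it can be raised on purely topological grounds. Theorem 1 bounds the number of global minima from below by $\kappa(K,Z)$, and Theorems 2 and 3 estimate this invariant. Theorem 4 gives the exact answer for knots in $\mathbb S^3$. Theorem 5 is the counterpart of Theorem A, and retains both the weight $\gamma$ and the convex set $S$.

We begin with the general principle. In the applications, $M(y)$ will come from the global minima of a function depending on $y$.

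**THEOREM 1.** *Let $K\subset Z$ be a knot, let $\rho$ be admissible and let $m\le\kappa(K,Z)$ be a positive integer. Let $M$ be a multifunction from $Z\setminus K$ into $K$, with non-empty values and closed graph, such that*
$$d(x,y)<d(y,K)+\rho\tag{1}$$
*for all $y\in Z\setminus K$ and $x\in M(y)$. Then $M(y^*)$ has at least $m$ points for some $y^*\in Z\setminus K$.*

PROOF. For $y\in Z\setminus K$, put $r(y)=d(y,K)$ and $B_y=B(y,r(y))$. This is a simply connected open subset of $\Omega$. So, for each $\tilde y\in\pi^{-1}(y)$, there is a unique continuous section $s_{\tilde y}:B_y\to\tilde\Omega$ of $\pi$ with $s_{\tilde y}(y)=\tilde y$.

If $x\in K$ satisfies (1), the set
$$L(x,y)=B_y\cap B(x,\rho)$$
is non-empty and lies in $U\setminus K$, where $U$ is a tube containing the $\rho$-neighbourhood of $K$. It is also connected. In the normed case it is convex. In the spherical case, stereographic projection from a point of $\partial B_y$ turns it into the intersection of a half-space with a ball, a half-space or the exterior of a ball.

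We may therefore define $a(x,\tilde y)$ as the element of $V$ containing $s_{\tilde y}(L(x,y))$. Clearly $a(x,g\tilde y)=g\,a(x,\tilde y)$. If $r(y)\le\rho/2$, the whole ball $B_y$ lies in $U\setminus K$, and so $\tilde y\in a(x,\tilde y)$.

The function $a$ is locally constant. To see this, fix $(x,\tilde y)$, a point $z\in L(x,y)$ and a number $t$ with $d(y,z)<t<r(y)$. If $(x',\tilde y')$ is close to $(x,\tilde y)$ and $y'=\pi(\tilde y')$, then
$$B(y,t)\subseteq B_{y'},\qquad z\in B(x',\rho),\qquad \tilde y'\in s_{\tilde y}(B(y,t)).$$
Thus $s_{\tilde y}$ and $s_{\tilde y'}$ agree at $y'$, hence on $B(y,t)$, hence at $z$. Since $z\in L(x,y)\cap L(x',y')$, we get $a(x',\tilde y')=a(x,\tilde y)$.

Now suppose that each $M(y)$ has at most $m-1$ points. Choose $x(y)\in M(y)$ for each $y$ and set
$$\ell(\tilde y)=a\big(x(\pi(\tilde y)),\tilde y\big).$$
This is a labelling. Since $K$ is compact and the graph of $M$ is closed, the distance from $x(y')$ to $M(y)$ tends to $0$ as $y'\to y$. Consequently, near $\tilde y$, all the values of $\ell$ belong to $\{a(x,\tilde y):x\in M(y)\}$. So $\ell$ has order at most $m-1$, which contradicts $m\le\kappa(K,Z)$. △

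To estimate $\kappa$ when $N=3$, we need some classical facts. Let $K\subset\mathbb S^3$ be a non-trivial smooth knot and let $W$ be its exterior, that is, the complement of an open tubular neighbourhood. Then $\tilde W=\pi^{-1}(W)$ is contractible and $G$ is torsion-free ([1]). We identify $V$ with the set of components of $\partial\tilde W$.

The next statement is part of the theory of Jaco, Shalen and Johannson ([10], [11]; see also [9]).

**PROPOSITION 1.** *If $K$ is not a torus knot, there is a compact connected three-dimensional submanifold $W_0\ne W$ of $W$, containing $\partial W$, with the following properties. It is aspherical, and $\pi_1(W_0)\to\pi_1(W)$ is injective. Moreover, every $\pi_1$-injective map*
$$(\mathbb S^1\times[0,1],\ \mathbb S^1\times\{0,1\})\to(W,\partial W)$$
*is homotopic, as a map of pairs, to a map with range in $W_0$.*

Here $W_0$ is the piece of the torus decomposition containing $\partial W$ if that piece is Seifert fibred, and a collar of $\partial W$ otherwise.

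The exterior of the $(p,q)$ torus knot is Seifert fibred over a disc with two cone points, of orders $p$ and $q$. The hyperbolic structure of this orbifold gives the following standard description ([1], [21]). We denote by $\operatorname{lk}:G\to\mathbb Z$ the linking number with $K$.

**PROPOSITION 2.** *Let $K$ be the $(p,q)$ torus knot, with $2\le p<q$ coprime.*

*(a) The group $G$ acts on the hyperbolic plane by orientation-preserving isometries, through the triangle group $(p,q,\infty)$. The kernel of the action is generated by an element of linking number $pq$. The set $V$ is equivariantly identified with the set of cusps on the circle at infinity.*

*(b) The exterior $W$ fibres over the circle, and each fibre $F$ is a Seifert surface with Euler characteristic $p+q-pq$. The action of $\pi_1(F)$ uniformizes the interior of $F$ as a hyperbolic surface of finite area. The cusp corresponding to a component of $\partial\tilde F$ is the element of $V$ containing that component.*

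We shall also use the following observation.

$(*)$ If $\ell$ has order at most $m$ and $P$ is a compact polyhedron over which $\ell$ is defined, then, for every sufficiently fine triangulation of $P$, each lifted simplex carries at most $m$ labels.

Indeed, by equivariance, $P$ is covered by evenly covered open sets on each sheet of which $\ell$ takes at most $m$ values, and the Lebesgue number lemma applies.

**THEOREM 2.** *Let $N=3$ and let $K\subset Z$ be a non-trivial knot. Then $\kappa(K,Z)\ge3$. If, in addition, $Z=\mathbb S^3$ and $K$ is not a trefoil, then $\kappa(K,Z)\ge4$.*

PROOF. It suffices to establish two assertions:

(I) there is no labelling of order at most $2$ over $\Omega$ minus a point;

(II) if there is a labelling of order at most $3$ over $\Omega$, then $K$ is a trefoil.

Both depend only on the type of $K$, so we may assume that $K$ is smooth. Given a labelling $\ell$, we take the tubular neighbourhood so thin that $\ell=v$ on each component $v$ of $\partial\tilde W$, and that the missing point, if any, is interior to $W$.

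*First case: $K$ is not a torus knot.* Let $W_0$ be as in Proposition 1 and put $\tilde W_0=\pi^{-1}(W_0)$. We claim that
$$\text{if some } g\ne1 \text{ fixes both } v,v'\in V, \text{ then } v \text{ and } v' \text{ lie in the same component of } \tilde W_0.\tag{2}$$

Take a path $\alpha$ in $\tilde W$ from a point $w\in v$ to a point $w'\in v'$. Join $w$ to $gw$ inside $v$, and $w'$ to $gw'$ inside $v'$. Together with $\alpha$ and $g\alpha$, these paths bound a singular square in $\tilde W$. It projects to a map of an annulus into $(W,\partial W)$, which is $\pi_1$-injective because $g$ has infinite order. Lift the homotopy given by Proposition 1. The lifted boundary curves remain in $v$ and $v'$, so at the end we obtain a path from $v$ to $v'$ in $\tilde W_0$. This proves (2).

Suppose now that there is a labelling of either of the kinds considered in (I) and (II). Then $W$ has a triangulation whose lifted vertices are equivariantly labelled, with at most three labels on each simplex. For (II) this is $(*)$. For (I), remove a small ball around the missing point, apply $(*)$ to the rest, and fill the ball in as a cone. The lifts of the new vertex are labelled in any equivariant way.

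Let $\Delta$ be the two-dimensional simplicial complex whose simplices are the subsets of $V$ with at most three elements. The labels define an equivariant simplicial map $\phi:\tilde W\to\Delta$, which sends each boundary component $v$ to the vertex $v$.

Let $Q$ be obtained from $\tilde W$ by collapsing each component of $\tilde W_0$ to a separate point, and let $c:\tilde W\to Q$ be the quotient map. Since $\tilde W$ and these components are contractible, so is $Q$. Moreover, $Q/G=W/W_0$.

We construct an equivariant map $\psi:\Delta\to Q$. For a vertex $v$, let $\psi(v)$ be the point $c(v)$. On each simplex whose vertices all have the same image, let $\psi$ be constant. Every other simplex has trivial stabilizer. Indeed, if $g\ne1$ stabilizes a simplex, then $g^6\ne1$ fixes all its vertices, and (2) applies. As $Q$ is contractible, $\psi$ extends equivariantly over the remaining edges and then over the remaining triangles, one orbit at a time.

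The equivariant maps $\psi\circ\phi$ and $c$ coincide on $\partial\tilde W$. Since $G$ permutes the simplices of $\tilde W$ freely and $Q$ is contractible, they are equivariantly homotopic relative to $\partial\tilde W$. Passing to orbit spaces, we find that the collapsing map
$$(W,\partial W)\to(W/W_0,\ \mathrm{point})$$
is homotopic to a map which factors through the two-dimensional complex $\Delta/G$. So the homomorphism $H_3(W,\partial W)\to H_3(W,W_0)$ vanishes. This is impossible, because for $w\in W\setminus W_0$ the fundamental class is sent to a generator of $H_3(W,W\setminus\{w\})$.

*Second case: $K$ is the $(p,q)$ torus knot.* Regard $V$ as a subset of the circle at infinity. For distinct $v_0,v_1,v_2\in V$, let $o(v_0,v_1,v_2)=\pm1$ according to their cyclic order. Let $o(v_0,v_1,v_2)=0$ if two of them coincide. The function $o$ is an alternating, $G$-invariant cocycle.

Let $\ell$ be a labelling, extended equivariantly over the missing point if there is one. For a singular triangle $\sigma$ in $W$, with a lift having vertices $\tilde y_0,\tilde y_1,\tilde y_2$, set
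$$\omega(\sigma)=o\big(\ell(\tilde y_0),\ell(\tilde y_1),\ell(\tilde y_2)\big).$$
Then $\omega$ is an integral $2$-cocycle of the pair $(W,\partial W)$.

Choose a fibre $F$ avoiding the missing point. An ideal triangulation cuts $F$ into $2(pq-p-q)$ hexagons with all vertices on $\partial F$. The vertices of a lifted hexagon have labels $v,v,v',v',v'',v''$, where $v,v',v''$ are the cusps of the corresponding ideal triangle. Divide the hexagon into four triangles by joining alternate vertices. The three outer triangles have a repeated label. With the orientation induced by the hyperbolic plane, the inner one contributes $1$. Hence
$$\langle\omega,[F]\rangle=2(pq-p-q)\ne0.\tag{3}$$
So every triangulation of $F$ contains a triangle whose lifts carry three labels. In view of $(*)$, this proves (I).

To prove (II), triangulate $W$ so that each lifted tetrahedron carries at most three labels. Call a triangle *full* if its lifts have three different labels at their vertices. No boundary triangle is full, and each tetrahedron has either no full face or exactly two. Therefore the edges dual to the full triangles form disjoint closed curves $c_1,\dots,c_s$.

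The cocycle $\omega$ equals $\pm1$ on full triangles and $0$ on the others. So, for suitable orientations, its Poincaré dual is $c_1+\dots+c_s$. Intersection with $F$ computes the linking number with $K$, and (3) gives
$$\sum_{i=1}^s\operatorname{lk}(c_i)=2(pq-p-q).\tag{4}$$

Along a lift of $c_i$, all full triangles carry the same set of three labels. The deck transformation $g_i$ taking the initial point of the lift to its final point thus permutes three cusps. It preserves their cyclic order, so $g_i^3$ fixes all three and acts trivially on the hyperbolic plane. By Proposition 2(a), $pq$ divides $3\operatorname{lk}(c_i)$.

It now follows from (4) that $pq$ divides $6(p+q)$. Since $pq$ and $p+q$ are coprime, $pq$ divides $6$. Hence $(p,q)=(2,3)$. △

In higher dimensions, the invariant $\kappa$ takes arbitrarily large values.

**THEOREM 3.** *For each even $N\ge4$, there is a knot type $\mathcal K_N$ such that $\kappa(K,Z)\ge N$ for every knot $K\subset Z$ of that type.*

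PROOF. Write $N=2k$. Fix a prime $p>N$ with $p\equiv1\pmod k$, and an integer $r$ of multiplicative order $k$ modulo $p$. Put $\zeta=e^{2\pi i/p}$ and consider, on $\mathbb S^{N-1}\subset\mathbb C^k$, the maps
$$A(z_0,\dots,z_{k-1})=(\zeta z_0,\zeta^rz_1,\dots,\zeta^{r^{k-1}}z_{k-1}),\qquad H(z_0,\dots,z_{k-1})=(z_1,\dots,z_{k-1},z_0).$$
The map $A$ generates a free action of $\mathbb Z_p$, whose quotient is a lens space $L$. Since $HA=A^rH$, the map $H$ induces an orientation-preserving diffeomorphism $h$ of $L$, acting on $\pi_1(L)=\mathbb Z_p$ as multiplication by $r$. After an isotopy, $h$ is the identity near a closed ball with centre $b$.

Let $F$ be the complement of the open ball, let $W$ be the mapping torus of $h|_F$, and put
$$\Sigma=W\cup(\mathbb S^{N-2}\times D^2),$$
the two pieces being glued along $\partial W=\mathbb S^{N-2}\times\mathbb S^1$.

The only non-zero reduced integral cohomology groups of $F$ are $H^{2i}(F)=\mathbb Z_p$, for $1\le i\le k-1$. They are generated by the powers of a class of degree two. So $h^*-1$ acts on $H^{2i}(F)$ as multiplication by $r^i-1$, which is invertible. By the Wang sequence, $W$ has the homology of a circle.

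The groups $H_i(\Sigma,W)$ equal $\mathbb Z$ for $i=2,N$ and vanish otherwise, and $H_2(\Sigma,W)\to H_1(W)$ is an isomorphism. Thus $\Sigma$ is a homology sphere. Also, $\pi_1(\Sigma)=\mathbb Z_p/(r-1)\mathbb Z_p=0$. By the generalized Poincaré theorem ([6], [22]), $\Sigma$ is homeomorphic to $\mathbb S^N$. We let $\mathcal K_N$ be the type of $K=\mathbb S^{N-2}\times\{0\}$.

The complement $\Omega$ is the mapping torus of $h$ on $L\setminus\{b\}$. Let $O\subset\mathbb S^{N-1}$ be the orbit over $b$. Then
$$\tilde\Omega=(\mathbb S^{N-1}\setminus O)\times\mathbb R,$$
the subgroup $\mathbb Z_p$ of $G$ acts on the first factor, and $V$ is identified with $O$.

Suppose that there is a labelling of order at most $N-1$ over $\Omega$ minus a point. Restrict it to a slice $(\mathbb S^{N-1}\setminus O)\times\{t\}$ whose projection avoids that point. It equals $v$ near each $v\in O$. So it extends to an equivariant map $\mathbb S^{N-1}\to O$ which locally takes at most $N-1$ values.

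A fine invariant triangulation then gives an equivariant simplicial map from $\mathbb S^{N-1}$ to the $(N-2)$-skeleton of the simplex with vertex set $O$. The action of $\mathbb Z_p$ on this skeleton is free, because $p$ is a prime larger than $N-1$. But, by Dold's theorem [3], there is no equivariant map from $\mathbb S^{N-1}$ to a free $\mathbb Z_p$-complex of dimension less than $N-1$. △

REMARK 1. Theorems 2 and 3 can be viewed as equivariant Sperner lemmas. The use of equivariant maps into a nerve, and of cocycles evaluated on ideal simplices, goes back to Gromov and Thurston (see [8]). The knots in Theorem 3 are modelled on Zeeman's twist-spun knots whose fibre is a punctured lens space ([23]).

We turn to the applications, starting with best approximation.

**COROLLARY 1.** *Let $K\subset Z$ be a knot and let $\rho$ be admissible. Assume that one of the following holds:*

*(a) $Z=\mathbb S^3$, $K$ is neither trivial nor a trefoil, and $m=4$;*

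*(b) $N=3$, $K$ is non-trivial, and $m=3$;*

*(c) $N\ge4$ is even, $K$ is of type $\mathcal K_N$, and $m=N$.*

*Let $\varphi:K\to\mathbb R$ be bounded and lower semicontinuous, and let $\lambda>2\sup_K|\varphi|/\rho$. Then, for some $y^*\in Z\setminus K$, the function $\lambda d(\cdot,y^*)+\varphi$ has at least $m$ global minima in $K$. In particular, some point of $Z$ has at least $m$ nearest points in $K$.*

PROOF. Let $M(y)$ be the set of global minima of $\lambda d(\cdot,y)+\varphi$. By compactness and lower semicontinuity, $M$ has non-empty values and closed graph. Comparing $x\in M(y)$ with a nearest point to $y$, we get $d(x,y)\le d(y,K)+2\sup_K|\varphi|/\lambda$. So (1) holds, and Theorems 1, 2 and 3 apply. △

REMARK 2. The number four also occurs in normed spaces. Let $A$ be a bounded open set in a three-dimensional normed space, homeomorphic to $\mathbb S^3\setminus K$ with $K$ as in (a). Then some point of $A$ has at least four nearest points in $\partial A$, whatever the regularity of $\partial A$. Indeed, the subset of $A$ corresponding to $U\setminus K$ has compact complement in $A$, so it contains all points of $A$ near $\partial A$. The proof of Theorem 1, with $A$ and $\partial A$ in place of $Z\setminus K$ and $K$, would otherwise give a labelling of order at most $3$ over the whole of $\mathbb S^3\setminus K$.

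In $\mathbb S^3$, the lower bounds are exact. Note that the farthest points from $y$ are the nearest points to $-y$.

**THEOREM 4.** *For a type $\mathcal K$ of knots in $\mathbb S^3$, let $\mu(\mathcal K)$ be the largest integer $m$ such that, for every $K$ of that type, some point of $\mathbb S^3$ has at least $m$ nearest (equivalently, farthest) points in $K$. Then*
$$\mu(\mathcal K)=\begin{cases}2&\text{for the unknot,}\\ 3&\text{for the trefoil,}\\ 4&\text{for every other type.}\end{cases}$$

PROOF. If nearest points were always unique, they would define a continuous retraction of $\mathbb S^3$ onto a circle. So $\mu\ge2$. The other lower bounds are contained in Corollary 1.

For the upper bounds, consider the curves
$$x_{p,q}(t)=\tfrac1{\sqrt2}\,(e^{ipt},e^{iqt})\in\mathbb S^3\subset\mathbb C^2.$$
For $(p,q)=(1,2)$ this is an unknot, and for $(p,q)=(2,3)$ it is a trefoil. The nearest points to $y$ are the zeros of
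$$\max_s\langle x_{p,q}(s),y\rangle-\langle x_{p,q}(t),y\rangle.$$
This is a non-negative, non-zero trigonometric polynomial of degree at most $q$. All its zeros are multiple, so there are at most $q$ of them.

Finally, take a smooth knot of any type. If a point has five nearest points, then five $1$-jets of the curve, at distinct parameters, are tangent to one round $2$-sphere. Tangency to a given $2$-sphere imposes two conditions on a $1$-jet, and the round $2$-spheres form a four-dimensional family. So these quintuples of jets form a semialgebraic set of codimension at least $10-4=6$. The quintuples of parameters form a manifold of dimension $5$. By the multijet transversality theorem [7], an arbitrarily small smooth perturbation of the knot avoids this set. Hence $\mu\le4$. △

Stereographic projection gives at once

**COROLLARY 2.** *Let $K$ be a tame knot in Euclidean $\mathbb R^3$ which is neither trivial nor a trefoil. Then there is a sphere or a plane which meets $K$ in at least four points and has $K$ entirely on one of its two closed sides.*

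REMARK 3. For a generic smooth knot, the medial axis is a spine of the complement, and its vertices are the points with four nearest points. The global structure of generic medial axes, including those of knot complements, was studied by Damon [2]. In this generic and unweighted setting, the lower bound four can also be derived from Matveev's complexity theory ([13]; see [4] for torus knots), since it follows from the positivity of the complexity of the exterior. Approximation by generic knots does not give Theorem 4 or Corollary 1, because distinct nearest points may merge in the limit. The labels in Theorem 1 avoid this difficulty, and also allow discontinuous weights.

Corollary 2 should be compared with Freedman's conjecture [5] that knotted curves have tritangent planes. It was disproved by means of trefoils in [15] and [16], and the trigonometric argument above is of the kind used by Morton [16]. In [18], knotting is used to bound from below the number of critical points of the distance, which need not be global minima.

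We can now give the analogue of Theorem A.

**THEOREM 5.** *Let $E$ be a real inner product space and identify $\mathbb S^N$ with the unit sphere of an $(N+1)$-dimensional subspace of $E$. Let $K\subset\mathbb S^N$, $\rho$ and $m$ be as in Corollary 1, with $Z=\mathbb S^N$. Let $S\subseteq E$ be a convex set whose closure contains $\mathbb S^N$, let $\gamma:K\to\mathbb R$ be bounded and upper semicontinuous, and let*
$$\lambda>\frac{\sup_K|\gamma|}{1-\cos(\rho/2)}.$$
*Then, for some $y^*\in S$, the function $\gamma+\lambda\|\cdot-y^*\|$ has at least $m$ global maxima in $K$.*

PROOF. A tube is a proper subset of $\mathbb S^N$, so $\rho\le\pi$. Fix $\varepsilon>0$ such that
$$\frac{\sup_K|\gamma|}{\lambda}+\varepsilon<1-\cos\frac\rho2.$$
Since $S$ is convex, a finite partition of unity gives a continuous map $\eta:\mathbb S^N\to S$ with $\|\eta(y)+y\|<\varepsilon$ for all $y$. Let $M(y)$ be the set of global maxima of $\gamma+\lambda\|\cdot-\eta(y)\|$ in $K$. Then $M$ has non-empty values and closed graph.

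For $x,y\in\mathbb S^N$, we have $\|x+y\|=2\cos(d(x,y)/2)$. Comparing $x\in M(y)$ with a nearest point to $y$, we obtain
$$\cos\frac{d(y,K)}2-\cos\frac{d(x,y)}2\le\frac{\sup_K|\gamma|}\lambda+\varepsilon<1-\cos\frac\rho2.$$
The cosine is decreasing and concave on $[0,\pi/2]$. So the left-hand side would be at least $1-\cos(\rho/2)$ if $d(x,y)\ge d(y,K)+\rho$. Thus (1) holds. By Theorem 1, some $M(y)$ has at least $m$ points, and we take $y^*=\eta(y)$. △

REMARK 4. For the trefoil, three remains optimal when $y$ ranges over all of $E$, however small the weight is. On the curve $x_{2,3}$, take $\gamma=\varepsilon\cos t$ with $\varepsilon>0$. Given $y\in E$ and $\lambda>0$, let $c\ge\varepsilon$ be the maximum of $\gamma+\lambda\|\cdot-y\|$. Each global maximum is a zero of
$$(c-\varepsilon\cos t)^2-\lambda^2\|x_{2,3}(t)-y\|^2.$$
This is a non-negative trigonometric polynomial of degree at most three, in which $\cos t$ has coefficient $-2c\varepsilon\ne0$. So there are at most three global maxima. For the circle $(e^{it},0)$, the same expression has degree exactly two, and there are at most two. For the other knot types in $\mathbb S^3$, we claim optimality of four only in the setting of Theorem 4.

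In codimension three or more, the intrinsic topology of a set can force three nearest points. The next result is stated without weights. Its proof splits a sphere into two parts, as in Münzner's work on isoparametric hypersurfaces [17]. We use Čech cohomology with coefficients in $\mathbb Z_2$.

**THEOREM 6.** *Let $X\subset\mathbb S^N$ be a compact set of covering dimension at most $N-3$. Assume that $ab\ne0$ for some $a,b\in H^1(X)$. Then some point of $\mathbb S^N$ has at least three nearest points in $X$.*

PROOF. Suppose the contrary. Then each supporting hyperplane of $X$ meets it in at most two points. Since $X$ is infinite, $\operatorname{conv}(X)$ has interior points. Its boundary $\Sigma$ is thus an $N$-sphere containing $X$.

Each point of $O=\Sigma\setminus X$ can be written as $tx_1+(1-t)x_2$, with distinct $x_1,x_2\in X$ and $0<t<1$. This representation is unique up to exchanging the two terms. By compactness of $X$, the triples $(x_1,x_2,t)$ form a double covering of $O$. Alexander duality gives $H^1(O)=0$, so this covering is trivial. Hence $x_1$, $x_2$ and $t$ can be chosen as continuous functions on $O$.

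Consider the compact sets
$$\Sigma_1=X\cup\{t\ge1/2\},\qquad\Sigma_2=X\cup\{t\le1/2\},\qquad P=\Sigma_1\cap\Sigma_2.$$
Every point of $X$ is an extreme point of $\operatorname{conv}(X)$. Therefore $x_i$, extended by the identity on $X$, is a continuous retraction of $\Sigma_i$ onto $X$. In particular, $x_i^*(ab)\ne0$ in $H^2(\Sigma_i)$.

Let $a_i,b_i$ be the restrictions of $x_i^*a,x_i^*b$ to $P$. Since $H^2(\Sigma)=0$, the Mayer–Vietoris sequence gives
$$0\ne a_1b_1-a_2b_2=(a_1-a_2)b_1+a_2(b_1-b_2).$$
The classes $a_1-a_2$ and $b_1-b_2$ vanish on $X$, hence on a closed neighbourhood $A$ of $X$ in $P$. The classes $b_1$ and $a_2$ vanish on the closure of $P\setminus A$, because there they are restrictions of classes in $H^1(O)=0$. So both products on the right vanish, a contradiction. △

For instance, let $n\ge4$ be a power of two. A smooth embedding of $\mathbb{RP}^n$ in $\mathbb S^N$ requires $N\ge2n$ ([14]). So every such embedding, for any $N$, admits a point with three nearest points.

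Our last application is to a vector-valued version of the Neumann problem studied in [20]. Let $D\subset\mathbb R^n$ be a smooth bounded domain and let $p>1$.

**THEOREM 7.** *Let $K\subset\mathbb S^N$ and $m$ be as in Corollary 1, with $Z=\mathbb S^N$. Let $f:\mathbb R^{N+1}\to[0,+\infty[$ be a $C^1$ function such that $f^{-1}(0)=K$ and, for some $c_1,c_2>0$,*
$$f(\xi)\ge c_1|\xi|^p-c_2,\qquad|\nabla f(\xi)|\le c_2(1+|\xi|^{p-1})$$
*for all $\xi$. Let $a>0$, let $\beta\in L^\infty(D)$ with $\operatorname{ess\,inf}\beta>0$, and let $\chi:[0,+\infty[\to\mathbb R$ be $C^1$ and non-decreasing. Then every dense convex subset $T$ of $L^\infty(D,\mathbb R^{N+1})$ contains a function $\gamma$ for which*
$$J_\gamma(u)=\frac ap\int_D|\nabla u|^pdx+\frac1p\chi\Big(\int_D|\nabla u|^pdx\Big)+\int_D\big(\beta f(u)-\langle\gamma,u\rangle\big)dx$$
*has at least $m$ global minima in $W^{1,p}(D,\mathbb R^{N+1})$. They are weak solutions of the system*
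$$\begin{cases}-\big(a+\chi'(\int_D|\nabla u|^pdx)\big)\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\gamma(x)-\beta(x)\nabla f(u)&\text{in }D,\\[2pt] \partial u/\partial\nu=0&\text{on }\partial D.\end{cases}$$

PROOF. Each $J_\gamma$ is $C^1$ and sequentially weakly lower semicontinuous. It is also coercive, uniformly for bounded $\gamma$. So global minima exist, are weak solutions, and have the following stability property: if $\gamma_i\to\gamma$ in $L^\infty$ and $u_i$ minimizes $J_{\gamma_i}$, then a subsequence of $(u_i)$ converges weakly to a global minimum of $J_\gamma$.

Fix an admissible $\rho$ and a continuous retraction $R$ onto $K$ of an open neighbourhood $A$ of $K$ in $\mathbb R^{N+1}$. Consider the open set
$$\mathcal O=\{(\xi,y)\in A\times\mathbb S^N:\ d(R(\xi),y)<d(y,K)+\rho\}.$$

There is $\varepsilon>0$ such that $(\xi,y)\in\mathcal O$ whenever $y\in\mathbb S^N$ and $\xi$ minimizes $f-\varepsilon\langle y,\cdot\rangle$. Otherwise, we would have $\varepsilon_i\to0$ and corresponding pairs $(\xi_i,y_i)\notin\mathcal O$ with
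$$0\le f(\xi_i)\le\varepsilon_i\langle y_i,\xi_i-x\rangle\quad\text{for all }x\in K.$$
These pairs are bounded. Any limit point $(\xi,y)$ satisfies $\xi\in K$ and $\langle y,\xi\rangle\ge\langle y,x\rangle$ for all $x\in K$. It therefore belongs to $\mathcal O$, which is absurd.

For $\gamma=\varepsilon\beta y$, the global minima of $J_\gamma$ are exactly the constants minimizing $f-\varepsilon\langle y,\cdot\rangle$. Let $\bar u$ denote the mean value of $u$. By stability and the compactness of $\mathbb S^N$, there is $\delta>0$ such that $(\bar u,y)\in\mathcal O$ whenever $\|\gamma-\varepsilon\beta y\|_\infty<\delta$ and $u$ minimizes $J_\gamma$.

Using a partition of unity, choose a continuous map $\eta:\mathbb S^N\to T$ with $\|\eta(y)-\varepsilon\beta y\|_\infty<\delta$ for all $y$, and put
$$M(y)=\{R(\bar u):u\text{ is a global minimum of }J_{\eta(y)}\}.$$
This multifunction has non-empty values, satisfies (1) and, by stability, has closed graph. By Theorem 1, some $M(y^*)$ has at least $m$ points. We take $\gamma=\eta(y^*)$. △

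Theorem 7 concerns systems, so it does not bear on the scalar question raised at the end of [20].

Two questions are left open by our results.

**PROBLEM 1.** Does every type of tame knot have a representative in Euclidean $\mathbb R^3$ for which no point has four nearest points?

**PROBLEM 2.** Given $m\ge4$, is there a closed connected manifold such that each of its embeddings in a round sphere admits a point with at least $m$ nearest points?
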